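\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ht}[1]{\mathbb{H}^{#1}_{\mathrm{t}}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tX}{\tilde{X}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Exponential Mixing of Inviscid Tides]{Exponential Mixing of the Inviscid Tidal Dynamics Equation with L\'evy Noise}
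\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the tidal dynamics equation without eddy viscosity in a smooth, closed, rotating basin of variable depth. The only dissipation is quadratic bottom friction, which degenerates at slack water. We prove that an additive L\'evy noise makes all solutions of finite energy and equal mass converge exponentially fast to a single random tide. The noise is assumed to be $H^2$ in space and tangent to the coast, with an exponential moment and with positive variance at every point. In every basin, two scalar noises of arbitrary positive amplitude are enough. For a steady force we obtain a unique, exponentially mixing invariant measure. We also show that the exponential estimate can fail when the variance vanishes at a single point.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Tidal predictions are needed in navigation, in coastal engineering and in the correction of satellite altimetry. They are usually made without knowing the initial state of the sea: a model is started from rest and run until the transient has died out. This practice assumes that friction erases the initial state quickly. Bottom friction, however, is quadratic in the velocity, so its linearization vanishes wherever the water is slack. Since the work of Lorentz, modellers have often replaced it by a linear friction, on the grounds that a real sea is always in motion. It is natural to ask whether random agitation does produce the exponential loss of memory that a linear friction would give.

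The tide model of Marchuk and Kagan \cite{MK} contains both quadratic friction and an eddy viscosity. Its stochastic version was solved by Manna, Menaldi and Sritharan \cite{MMS} for Gaussian noise, and by Agarwal, Manna and Mukherjee \cite{AMM} for L\'evy noise. The latter paper, which is our starting point, uses the initial value as a control, and so raises the question of how long the initial value is felt. Optimality conditions are given in Mohan \cite{Mo}, and large deviations in Ganguly and Sundar \cite{GS}. All these works use the viscosity. Without it, Cotter, Graber and Kirby \cite{CGK} proved, for finite element discretizations and a friction modified to grow linearly at large speeds, that solutions approach each other. For the quadratic law their rate is algebraic.

The related results for other stochastic equations need either linear damping or non-degenerate noise. The ergodic theorems of Barbu, Da Prato and Tubaro \cite{BDT} and Nguyen \cite{Ng} for nonlinearly damped waves assume that the damping is strongly monotone. The exponential mixing theorems \cite{Ma,LWXZZ,LL} for wave equations have a linear damping term. For degenerate monotone equations such as the $p$-Laplace equation with $p>2$, Liu \cite{Liu} and Wang \cite{Wa} showed that non-degenerate noise turns algebraic convergence into exponential convergence. For noise of finite rank, the bound recorded in the recent survey \cite{BT} is the deterministic algebraic one. In this work the equation is hyperbolic, the damping is degenerate and the noise may have rank two. To our knowledge, exponential convergence has not been proved before in such a setting.

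The paper is arranged as follows. Section \ref{model} describes the model and the plan of the proof. Section \ref{setting} collects the properties of the operators and of the noise. In Section \ref{estimate} we prove well-posedness and an energy estimate above $H^1$. The main theorems are proved in Section \ref{mixing}, and the Appendix contains the proof of a fractional inequality.

Let $\OO\subset\R^2$ be a bounded connected domain with $C^\infty$ boundary and outer normal $\nn$. Let the depth $h$, the friction coefficient $\gamma$ and the Coriolis parameter $\beta$ belong to $C^\infty(\overline\OO)$, with $h,\gamma>0$ on $\overline\OO$. Writing $u^\perp=(-u_2,u_1)$, we consider
\begin{align}
&du+[\beta u^\perp+\gamma|u|u+\nabla z]\,dt=f(t)\,dt+dL(t)\quad\text{in }\OO,\label{e1}\\
&dz+\Div(hu)\,dt=0\quad\text{in }\OO,\qquad u\cdot\nn=0\quad\text{on }\partial\OO.\label{e2}
\end{align}
The mass $\int z\,dx$ is conserved and we normalize it to zero. Thus the state $X=(u,z)$ lies in
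\[
\HH=\Big\{(u,z)\in L^2(\OO;\R^3):\int_\OO z\,dx=0\Big\},\qquad \|X\|^2=\int_\OO(h|u|^2+z^2)\,dx.
\]
We write $\|\cdot\|_r$ for the norm of $H^r(\OO)$ and, for $r>1/2$, we let $\Ht{r}$ be the space of vector fields $v\in H^r(\OO;\R^2)$ with $v\cdot\nn=0$.

\begin{assumption}\label{hyp}
The force and the noise satisfy the following hypotheses.
\begin{enumerate}
\item[H.1] $f\in C^1(\R;H^2(\OO;\R^2))$ and $\sup_t(\|f(t)\|_2+\|f'(t)\|_2)<\infty$.
\item[H.2] $(L(t))_{t\in\R}$ is a centred L\'evy process in $\Ht2$, with Wiener part $W$ and L\'evy measure $\lambda$, and $\int_{\|v\|_2>1}e^{\kappa\|v\|_2}\lambda(dv)<\infty$ for some $\kappa>0$. Either $W$ or $\lambda$ may be zero.
\item[H.3] $\E|L(1,x)|^2>0$ for every $x\in\overline\OO$.
\end{enumerate}
\end{assumption}

For an example, take a smooth function $\psi$ with $\psi>0$ in $\OO$ and with $\psi=0$, $\nabla\psi\ne0$ on $\partial\OO$. Then $L=(\nabla\psi)^\perp L_1+(\psi,0)L_2$ satisfies H.2 and H.3 whenever $L_1,L_2$ are independent, nonzero, centred real L\'evy processes with an exponential moment. No size condition is imposed on $f$ or $L$.

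Under H.1 and H.2, each $X_0\in\HH$ gives a unique solution $X(t;X_0)$, $t\ge0$ (Proposition \ref{exist}). Our main result is the following.

\begin{theorem}\label{main}
Assume H.1--H.3. There are $C,\nu>0$, $r>1$ and an adapted solution $X^*$ of \eqref{e1}--\eqref{e2} on the whole time axis, with $\sup_t\E\|X^*(t)\|_r^2<\infty$, such that
\begin{equation}\label{rate}
\E\sup_{\|X_0\|\le\rho}\|X(t;X_0)-X^*(t)\|^2\le Ce^{C\sqrt\rho}\,e^{-\nu t}\qquad\text{for all }t,\rho\ge0.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] Almost surely, $\limsup_{t\to\infty}t^{-1}\log\|X(t;X_0)-X^*(t)\|\le-\nu/2$ for all $X_0\in\HH$.
\item[(ii)] $X^*$ is the only solution on $\R$ with $\sup_t\E\|X^*(t)\|^2<\infty$.
\item[(iii)] If $f$ is periodic or almost periodic, then so is the law $\mu_t$ of $X^*(t)$ in the Wasserstein metric $\mathcal W_2$. If $f$ is independent of time, then $\mu=\mu_0$ is the unique invariant probability measure on $\HH$, and $\mathcal W_2(\mathrm{Law}\,X(t;X_0),\mu)^2\le Ce^{C\|X_0\|^{1/2}}e^{-\nu t}$.
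\end{enumerate}
\end{theorem}

The second result shows that H.3 cannot be omitted.

\begin{theorem}\label{sharp}
Assume H.1 and H.2, and one of the following:
\begin{enumerate}
\item[(a)] $f=0$ and $L=0$;
\item[(b)] $0\in\OO=-\OO$, the functions $h,\gamma,\beta$ are even in $x$, and $f,L$ are odd in $x$.
\end{enumerate}
Then there are $c,M>0$ such that
\[
\sup_{\|X_0\|\le1}\E\|X(t;X_0)-X(t;0)\|^2\ge ct^{-M}\qquad\text{for all }t\ge1.
\]
In particular \eqref{rate} fails.
\end{theorem}

Case (b) includes the noise $L=x^\perp L_1$ on a disc, which violates H.3 only at the centre.

\section{Tidal Dynamics: The Inviscid Model}\label{model}
The equations for the flow $u$ and the elevation $z$ used in \cite{MK,AMM} are
\[
\partial_tu+\beta u^\perp-\alpha\triangle u+\gamma|u|u+g\nabla z=f,\qquad\partial_tz+\Div(hu)=0.
\]
We treat only the case $\alpha=0$, that is, Laplace's tidal equations with quadratic friction, with an impermeable coast and additive noise. Replacing $(z,h)$ by $(gz,gh)$ makes $g=1$. Put
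\[
AX=(-\nabla z-\beta u^\perp,\,-\Div(hu)),\qquad B(u)=|u|u,\qquad V(u)=|u|^{1/2}u.
\]
The potential vorticity $q(X)=\curl u-\beta z/h$ satisfies the classical identity
\begin{equation}\label{pv}
q(AX)=-hu\cdot\nabla(\beta/h).
\end{equation}
Since $2(B(a)-B(b))\cdot(a-b)=(|a|+|b|)\big(|a-b|^2+(|a|-|b|)^2\big)$, we also have
\begin{equation}\label{mono}
(B(u+w)-B(u))\cdot w\ge c(|u|+|w|)|w|^2,\qquad|B(u+w)-B(u)|\le C(|u|+|w|)|w|.
\end{equation}

By \eqref{mono}, a small perturbation $w$ is damped at the local rate $|u|$. An eddy of very small diameter hardly moves, so a lower bound for a spatial average of $|u|$ is not enough. We need to control one reference solution at every point, although the equation does not smooth and $H^1(\OO)$ does not embed in $L^\infty$.

The proof has three parts. First, we construct an energy at the level of $H^s$, for some $s>1$, which the friction dissipates. This bounds $V(u)$ in $H^s$ on time average. Second, we use the noise to pass from $V(u)$ to the whole state. It follows that the solution started from rest has, in expectation, a positive density of time windows during which every point sees a strong current. Each such window contracts all perturbations. Third, we show that the number of these windows is superadditive up to a sublinear error. This turns the bound in expectation into an exponential estimate.

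\section{Functional Setting}\label{setting}
Constants $c,C>0$ may change from line to line. They are deterministic, and depend on $f$ only through the bound in H.1. We identify a vector field $v$ with the state $(v,0)$. Let $\HH^r=\HH\cap H^r$ for $0\le r<1/2$, and $\HH^r=\HH\cap(\Ht r\times H^r)$ for $1/2<r<3/2$. We use the following standard facts (see \cite{LM,Se,Ta}).
\begin{enumerate}
\item[(F1)] $[\HH,\HH^1]_r=\HH^r$ for $0<r<1$, $r\neq1/2$, and likewise for the velocity spaces.
\item[(F2)] For $|r|<1/2$, $H^{-r}$ is the dual of $H^r$, and $\partial_i:H^{1+r}\to H^r$ is bounded. With the trace theorem, this shows that for smooth $m$ the expressions $\int_\OO m\psi\,\partial_i\psi'$, $\int_\OO m\psi\psi'$ and $\int_{\partial\OO}m\psi\psi'$ are bounded by $C\|\psi\|_r\|\psi'\|_r$ for every $r>1/2$. We call sums of such expressions \emph{lower order forms}.
\item[(F3)] On $\Ht1$, the form $\int(\Div v\Div v'+\curl v\curl v'-\nabla v:\nabla v')$ is of lower order. If $v$, $\Div v$ and $\curl v$ are in $H^r$, $0\le r<1/2$, and $v\cdot\nn=0$, then $v\in\Ht{1+r}$, with the corresponding estimate.
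\end{enumerate}

The operator $A$, with domain $\{\Div u\in L^2,\ u\cdot\nn=0,\ z\in H^1\}$, is skew-adjoint on $\HH$. Let $S(t)=e^{tA}$. By (F3), for $X\in D(A)$ and $0\le r<1/2$,
\begin{equation}\label{dc}
\|X\|_{1+r}\asymp\|X\|_r+\|AX\|_r+\|q(X)\|_r.
\end{equation}

\begin{lemma}\label{group}
$S(t)$ is a strongly continuous group on each $\HH^r$. If $1/2<r<3/2$, $X\in\HH^r$ and $S(t)X=(\bar u(t),\bar z(t))$, then for every bounded open interval $I\neq\emptyset$,
\begin{equation}\label{obs}
\|X\|_r\le C_I\|\bar u\|_{L^2(I;H^r)}.
\end{equation}
\end{lemma}
\begin{proof}
The group commutes with $A$, and $q(S(t)X)=q(X)-\int_0^th\bar u\cdot\nabla(\beta/h)$ by \eqref{pv}. So \eqref{dc} gives the first assertion for $r=1$. Interpolation gives it for $r<1$, and \eqref{dc} again for $r>1$.

Take $0\ne\vartheta\in C_c^\infty(I)$, and let a hat denote the Fourier transform in time, with variable $\omega$. Put $a=\|\widehat{\vartheta\bar u}\|_r+\|\widehat{\vartheta'\bar u}\|_r$ and $b=\|\widehat{\vartheta\bar z}\|_r+\|\widehat{\vartheta'\bar z}\|_r$. Since $\bar z$ has mean zero, the equations $\nabla\bar z=-\partial_t\bar u-\beta\bar u^\perp$ and $\partial_t\bar z=-\Div(h\bar u)$ give
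\[
\|\widehat{\vartheta\bar z}\|_{r+1}\le C(1+|\omega|)a,\qquad(1+|\omega|)\|\widehat{\vartheta\bar z}\|_{r-1}\le C(a+b).
\]
Hence $\|\widehat{\vartheta\bar z}\|_r^2\le Ca(a+b)$. By Plancherel's theorem and the first assertion,
\[
\|X\|_r^2\le C\int\vartheta^2\|S(t)X\|_r^2\,dt\le C\|\bar u\|_{L^2(I;H^r)}\|X\|_r.\qedhere
\]
\end{proof}

We call $Y=(w,\zeta)\in C([0,T];\HH)$ a \emph{weak solution} of
\begin{equation}\label{lin}
\partial_tY=AY-G
\end{equation}
if the vector fields $w$ and $G$ are in $L^3$ and $L^{3/2}$ of $(0,T)\times\OO$ respectively, and $\frac d{dt}(Y,Y')=-(Y,AY')-\int hG\cdot w'$ for all $Y'=(w',\zeta')\in\HH^1$. Let $\mathcal R\zeta=\nabla\triangle_N^{-1}\zeta\in\Ht1$, where $\triangle_N$ is the Neumann Laplacian, and let $\Pi$ be the $L^2$ projection onto gradients. Then $\partial_t\mathcal R\zeta=-\Pi(hw)$, and for $\chi\in C^\infty(\overline\OO)$,
\begin{align}
\frac d{dt}\int\chi(h|w|^2+\zeta^2)&=2\int h\zeta w\cdot\nabla\chi-2\int\chi hG\cdot w,\label{id1}\\
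\frac d{dt}\int\zeta\,\nabla\chi\cdot\mathcal R\zeta&=\int hw\cdot\nabla(\nabla\chi\cdot\mathcal R\zeta)-\int\zeta\,\nabla\chi\cdot\Pi(hw),\label{id2}\\
\frac d{dt}\int\chi w\cdot\mathcal R\zeta&=\int\zeta\Div(\chi\mathcal R\zeta)-\int\chi(\beta w^\perp+G)\cdot\mathcal R\zeta-\int\chi w\cdot\Pi(hw).\label{id3}
\end{align}
To justify these identities, mollify in time. Then $w$ and $\zeta$ become smooth in $t$ with values in $L^3$ and $W^{1,3/2}$, and the relation $\int\psi\,\partial_t\zeta=\int hw\cdot\nabla\psi$ extends by density to $\psi\in W^{1,3/2}\subset L^2$. The identities follow for the mollified functions, and every term passes to the limit.

The next lemma observes $w$ on different patches at different times. Its proof localizes the multiplier argument of \cite{CGK}. For a general theory of moving observation regions see \cite{LLTT}.

\begin{lemma}\label{patch}
Let $U_1,\dots,U_m$ be a relatively open cover of $\overline\OO$. For $\ell>0$ put $I_j=\big((j-\frac12)\ell/m,\ j\ell/m\big)$. There is $\ell_0\in(0,1]$ such that, for $\ell\le\ell_0$, every weak solution of \eqref{lin} on $[0,\ell]$ satisfies
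\[
\sup_{[0,\ell]}\|Y\|^2\le C_\ell\Big(\sum_{j=1}^m\|w\|_{L^2(I_j\times U_j)}^2+\|G\|_{L^{3/2}((0,\ell)\times\OO)}^2+\int_0^\ell\!\!\int_\OO|G||w|\Big).
\]
\end{lemma}
\begin{proof}
Let $e=\sup\|Y\|$. Take a smooth partition of unity $(\chi_j)$ subordinate to the cover, and put
\[
Q_j(t)=\int\big(\chi_jh|w|^2+\zeta\Div(\chi_j\mathcal R\zeta)\big)=\int\chi_j(h|w|^2+\zeta^2)+\int\zeta\,\nabla\chi_j\cdot\mathcal R\zeta.
\]
Then $\sum_jQ_j=\|Y\|^2$. By \eqref{id1} and \eqref{id2}, the oscillation of $Q_j$ on $[0,\ell]$ is at most $C_0\ell e^2+C_0\iint|G||w|$, with $C_0$ independent of $\ell$. Choose $0\le\vartheta_j\in C_c^\infty(I_j)$ with integral one. If $mC_0\ell\le1/2$, it follows that
\[
\tfrac12e^2\le\sum_j\int\vartheta_jQ_j\,dt+mC_0\iint|G||w|.
\]
Multiply \eqref{id3} by $\vartheta_j$, integrate by parts in time and use $\|\mathcal R\zeta\|_{L^3}\le Ce$. This gives
\[
\int\vartheta_jQ_j\,dt\le C_\ell\,e\,\big(\|w\|_{L^2(I_j\times U_j)}+\|G\|_{L^{3/2}}\big),
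\]
and Young's inequality finishes the proof.
\end{proof}

\subsection{The Nonlinear Operator}
On $\R^d$ write $\langle F,G\rangle_s=\int|\xi|^{2s}\hat F\cdot\overline{\hat G}\,d\xi$ and $[F]_s^2=\langle F,F\rangle_s$.

\begin{lemma}\label{SV}
For all $s>1$ sufficiently close to $1$ and all $u\in H^s(\R^2;\R^2)$,
\[
\langle u,B(u)\rangle_s\ge\tfrac12[V(u)]_s^2.
\]
\end{lemma}

The proof is in the Appendix. For $s\le1$, estimates of this kind are the classical Stroock--Varopoulos inequalities. Li and Sire \cite{LS} showed that for any $s>1$ their analogues with $|u|^{p-2}u$ fail when $p$ is large or close to $1$.

From now on we fix $\epsilon\in(0,1/40)$ such that Lemma \ref{SV} holds for $s=1+\epsilon$, and we put
\[
\sigma_0=\tfrac{11}{20},\qquad\sigma=\tfrac35,\qquad s_1=\tfrac{29}{20}.
\]
Note that $2s-\sigma<s_1<3/2$ and $H^s(\OO)\subset C^\epsilon(\overline\OO)$.

\begin{lemma}\label{comp}
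Let $u\in\Ht s$, $V=V(u)$ and $B=B(u)$. Then $V,B\in\Ht s$ and
\begin{gather}
\|V\|_s\le C\|u\|_s^{3/2},\qquad\|B\|_s\le C\|V\|_s^{4/3},\label{c1}\\
\|u\|_\sigma\le C\|V\|_1^{2/3},\qquad\|B\|_\sigma\le C\|V\|_0^{1/3}\|V\|_1.\label{c2}
\end{gather}
Also, composition with a smooth map takes bounded sets of $H^s(\OO)$ to bounded sets.
\end{lemma}
\begin{proof}
Let $F(v)=|v|^{p-1}v$ with $s<p\le2$. Extend $v$ to $\R^2$ and put $v_\pm=v(\cdot\pm y)$. Taylor's formula gives
\[
|F(v_+)+F(v_-)-2F(v)|\le C\|v\|_{L^\infty}^{p-1}|v_++v_--2v|+C|v_+-v|^p+C|v_--v|^p.
\]
Square and integrate against $|y|^{-2-2s}dx\,dy$. Since $H^s(\R^2)\subset L^\infty\cap W^{s/p,2p}$, we get $\|F(v)\|_s\le C\|v\|_s^p$. The cases $p=3/2$ and $p=4/3$ give \eqref{c1}, and the same argument applies to smooth maps.

Next, $|u(x)-u(y)|\le C|V(x)-V(y)|^{2/3}$, so $\|u\|_\sigma^2\le C\|V\|_{W^{9/10,4/3}}^{4/3}\le C\|V\|_1^{4/3}$. The last estimate follows from $|\nabla B|\le C|V|^{1/3}|\nabla V|$, H\"older's inequality and $W^{1,3/2}\subset H^{2/3}$.
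\end{proof}

\subsection{Stochastic Tide Model}
Assume H.1 and H.2. Let $\mathcal F_t$ be generated by the increments of $L$ up to time $t$. For $t\ge a$ put
\[
Z_a=Z_a^f+Z_a^L,\qquad Z^f_a(t)=\int_a^tS(t-t')f(t')\,dt',\qquad Z_a^L(t)=\int_a^tS(t-t')\,dL(t').
\]
Integration by parts gives $AZ_a^f(t)=S(t-a)f(a)-f(t)+\int_a^tS(t-t')f'(t')\,dt'$. This is continuous in $\HH^{s_1-1}$, where no boundary condition is imposed. Also $\partial_tq(Z_a^f)=q(AZ_a^f)+\curl f$. By \eqref{pv} and \eqref{dc}, $Z^f_a$ is therefore continuous in $\HH^{s_1}$, and $\|Z_a^f(t)\|_{s_1}\le C_f$ for $t-a\le1$, with a constant $C_f\ge1$.

The random variables
\[
\xi_k=C_f+\sup_{k\le t\le k+1}\|Z_k^L(t)\|_{s_1},\qquad k\in\mathbb Z,
\]
are independent and identically distributed, and
\begin{equation}\label{expmom}
\E e^{\kappa\xi_0}<\infty\quad\text{for some }\kappa>0.
\end{equation}
Indeed, $S(-t)Z_0^L(t)$ is a c\`adl\`ag martingale in $\HH^{s_1}$. Its value at $t=1$ is infinitely divisible, and its L\'evy measure is the image of $dt\,\lambda(dv)$ under $(t,v)\mapsto S(-t)v$. An infinitely divisible law on a separable Banach space integrates $e^{\kappa\|\cdot\|}$ if its L\'evy measure does so outside the unit ball \cite{dA}. So \eqref{expmom} follows from H.2 and Doob's inequality.

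\begin{definition}
A process $X=(u,z)$ is a solution of \eqref{e1}--\eqref{e2} on $[a,\infty)$ if, almost surely, $\tX=X-Z_a$ is a weak solution of $\partial_t\tX=A\tX-\gamma B(u)$ on every interval $[a,T]$. A solution on $\R$ is a process which is a solution on every $[a,\infty)$.
\end{definition}

\section{Energy Estimates and Existence Result}\label{estimate}
In this section only H.1 and H.2 are assumed.

\subsection{An Energy above $H^1$}
Let $\fa$ be a densely defined, closed, symmetric, coercive form on a Hilbert space, and let $\Lambda$ be its operator. Put
\[
|X|_r=\|\Lambda^{r/2}X\|,\qquad\fa^s(X,Y)=(\Lambda^{s/2}X,\Lambda^{s/2}Y),\qquad T=t(t+\Lambda)^{-1}\quad(t>0).
\]
With $c_\epsilon=\sin(\pi\epsilon)/\pi$, the spectral theorem gives
\begin{gather}
\fa^s(X,Y)=c_\epsilon\int_0^\infty\fa((1-T)X,Y)\,t^{\epsilon-1}dt=\frac{c_\epsilon}\epsilon\int_0^\infty\fa(T(1-T)X,Y)\,t^{\epsilon-1}dt,\label{sp1}\\
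|TX|_{\sigma_0}\le|X|_{\sigma_0},\qquad|(1-T)X|_{\sigma_0}\le C(1+t)^{-1/40}|X|_\sigma.\label{sp2}
\end{gather}

\begin{lemma}\label{inter}
Let $\fa_0,\fa_1$ be such forms on spaces $K_0,K_1$. Let $J:K_0\to K_1$ be bounded, and suppose that $J$ and $J^*$ map the form domains into each other. Suppose that
\[
P(X,Y):=\fa_1(JX,Y)-\fa_0(X,J^*Y)\quad\text{satisfies}\quad|P(X,Y)|\le\eta|X|_{\sigma_0}|Y|_{\sigma_0}.
\]
Then $|\fa_1^s(JX,Y)-\fa_0^s(X,J^*Y)|\le C\eta|X|_\sigma|Y|_\sigma$ whenever $X,Y,JX,J^*Y$ have finite norm $|\cdot|_s$.
\end{lemma}
\begin{proof}
Since $\Lambda T=t(1-T)$, both sides of
\begin{equation}\label{res}
\fa_1(JX,TY)-\fa_0(TX,J^*Y)=P(TX,TY)
\end{equation}
equal $t(JTX,Y)-t(JX,TY)$. Hence
\[
\fa_1(JX,(1-T)Y)-\fa_0((1-T)X,J^*Y)=P((1-T)X,Y)+P(TX,(1-T)Y).
\]
Now integrate, using \eqref{sp1}, \eqref{sp2} and $\epsilon<1/40$.
\end{proof}

We apply this to the following two forms:
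\begin{align*}
\fa(X,X')&=(X,X')+(AX,AX')+\int h^2q(X)q(X'),&&X,X'\in\HH^1,\\
\fb(v,v')&=\int(\nabla v:\nabla v'+v\cdot v'),&&v,v'\in\Ht1.
\end{align*}
The first is a form on $\HH$. For a smooth weight $\rho>0$, we write $\fb_\rho$ for the second when it is regarded as a form on $L^2(\rho\,dx)$.

For $1/2<r<3/2$, the domain of $\Lambda^{r/2}$ is $\HH^r$ for $\fa$ and $\Ht r$ for $\fb_\rho$, and $|\cdot|_r\asymp\|\cdot\|_r$. For $r\le1$ this follows from \eqref{dc} and (F1). For $r>1$, (F2) gives $|\fa(X,Y)|\le C\|X\|_r|Y|_{2-r}$, and hence $|X|_r\le C\|X\|_r$. Conversely, by (F3) the principal part of $\fa$ is $\int(h^2|\nabla u|^2+h|\nabla z|^2)$. So $D(\Lambda)\subset H^2$ by elliptic regularity, and $\|X\|_r\le C|X|_r$ by interpolation. The same argument applies to $\fb_\rho$.

Our energy is $\Phi=\fa^s$. We write $\Phi(X)=\Phi(X,X)\asymp\|X\|_s^2$.

\begin{proposition}\label{energy}
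Let $X=(u,z)\in\HH^s$, $Y\in\HH^{s_1}$ and $|t|\le1$. Then
\begin{gather}
|\Phi(X,Y)|\le C\|X\|_\sigma\|Y\|_{s_1},\qquad|\Phi(S(t)X)-\Phi(X)|\le C|t|\,\|X\|_\sigma^2,\label{ph1}\\
\Phi(X,\gamma B(u))\ge c\|V(u)\|_s^2-C\|X\|_\sigma\|B(u)\|_\sigma.\label{ph2}
\end{gather}
\end{proposition}
\begin{proof}
\textbf{Step I: The linear estimates.}
The first bound follows from $|\Phi(X,Y)|\le|X|_\sigma|Y|_{2s-\sigma}$. For the second, take $J=S(t)$ in Lemma \ref{inter}. The first two terms of $\fa$ are invariant under the group, so
\[
P(X,Y)=\int_0^t\frac d{dt'}\int h^2q(S(t')X)\,q(S(t'-t)Y)\,dx\,dt'.
\]
By \eqref{pv}, the derivative is a lower order form in $S(t')X$ and $S(t'-t)Y$. Thus $\eta\le C|t|$, and we choose $Y=S(t)X$.

\textbf{Step II: Multipliers and weights.}
Write $\simeq$ for equality up to a bilinear form which is bounded on $H^\sigma\times H^\sigma$. For $v,v'\in\Ht s$, smooth $m$ and smooth weights $\rho_0,\rho_1$, we claim that
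\begin{align}
\Phi(X,v')&\simeq\fb^s_{1/h}(hu,hv'),\label{r0}\\
\fb^s_{\rho_0}(mv,v')&\simeq\fb^s_{\rho_0}(v,mv'),\label{r1}\\
\fb^s_{\rho_0}(v,\rho_0^\epsilon v')&\simeq\fb^s_{\rho_1}(v,\rho_1^\epsilon v').\label{r2}
\end{align}
For \eqref{r0}, use Lemma \ref{inter} with $JX=hu$ and $J^*v=(v/h,0)$. The form $P$ is then of lower order by (F3). For \eqref{r1}, take $J=m$.

For \eqref{r2}, put $\varphi=\log(\rho_1/\rho_0)$, $\rho_\theta=\rho_0e^{\theta\varphi}$ and $v'_\theta=\rho_\theta^\epsilon v'$, where $0\le\theta\le1$. Let $T$ be associated with $\fb_{\rho_\theta}$. If $K:\Ht1\to(\Ht1)'$ is the operator defined by $\fb$, then $1-T=(t\rho_\theta+K)^{-1}K$, and so $\partial_\theta(1-T)=-T\varphi(1-T)$. Using \eqref{res} with $J=\varphi$ we find
\[
\partial_\theta\,\fb((1-T)v,v'_\theta)=\big[\epsilon\,\fb((1-T)v,\varphi v'_\theta)-\fb(T(1-T)v,\varphi v'_\theta)\big]-P(T(1-T)v,Tv'_\theta),
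\]
where $P$ is a lower order form. Integrate against $t^{\epsilon-1}dt\,d\theta$. The integrals converge absolutely, as the norm equivalences above are uniform in $\theta$. The bracket contributes zero by \eqref{sp1}, and the last term contributes $O(\|v\|_\sigma\|v'\|_\sigma)$ by \eqref{sp2}. This proves \eqref{r2}.

\textbf{Step III: Flattening the coast.}
Identify $\R^2$ with $\mathbb C$. Cover $\overline\OO$ by finitely many relatively open sets on which there is a conformal chart $\kappa_j$, a smooth diffeomorphism up to the boundary, onto a relatively open subset of the closed upper half-plane. Near the coast, such charts come from the Riemann maps of smooth simply connected subdomains. Choose smooth $\chi_j,\tilde\chi_j\ge0$ supported in the charts, with $\sum\chi_j^6=1$ and $\tilde\chi_j=1$ on the support of $\chi_j$. Choose smooth weights $\rho_j$ equal to $|\kappa_j'|^2$ on the support of $\tilde\chi_j$.

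Define $J_j:L^2(\rho_j\,dx)\to L^2(\R^2;\R^2)$ by
\[
(J_jv)(\kappa_j(x))=\frac{\kappa_j'(x)}{|\kappa_j'(x)|}\tilde\chi_j(x)v(x),\qquad(J_jv)(\bar y)=\overline{(J_jv)(y)},
\]
and by zero elsewhere. A tangent field becomes real on the real axis, so the component which is reflected oddly has zero trace. Hence $J_j$ and $J_j^*$ are bounded between $\Ht r$ and $H^r(\R^2;\R^2)$ for $1/2<r<3/2$. Moreover $J_j^*J_j=2\tilde\chi_j^2$.

Apply Lemma \ref{inter} to $\fb_{\rho_j}$ and the form of $1-\triangle$ on $\R^2$. By conformal invariance of the Dirichlet integral, $P$ consists of lower order forms. Since also $(1+|\xi|^2)^s-|\xi|^{2s}\le C(1+|\xi|^2)^\epsilon$, we obtain
\begin{equation}\label{r3}
\fb_{\rho_j}^s(v,v')\simeq\tfrac12\langle J_jv,J_jv'\rangle_s\qquad\text{for $v,v'$ supported in }\operatorname{supp}\chi_j.
\end{equation}

\textbf{Step IV: Conclusion.}
Write $B=B(u)$, $V=V(u)$ and $m_j=\chi_j^2(\gamma h^{2+\epsilon}\rho_j^\epsilon)^{1/3}$. By \eqref{r0}--\eqref{r3}, up to errors bounded by $C\|X\|_\sigma\|B\|_\sigma$,
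\[
\Phi(X,\gamma B)\simeq\sum_j\fb^s_{1/h}(hu,\chi_j^6h\gamma B)\simeq\sum_j\fb_{\rho_j}^s(m_ju,m_j^2B)\simeq\frac12\sum_j\langle u_j,B(u_j)\rangle_s,
\]
where $u_j=J_j(m_ju)$. Here we used that $B$ is positively homogeneous of degree two and commutes with rotations and reflections. In the same way $V(u_j)=J_j(m_j^{3/2}V)$. By Lemma \ref{SV}, the right side is therefore at least $c\|V\|_s^2-C\|V\|_0^2$. Finally, $\|V\|_0^2=\int u\cdot B\le C\|X\|_\sigma\|B\|_\sigma$.
\end{proof}

\subsection{Existence Result}
\begin{proposition}\label{exist}
On one event of probability one, for every $a\in\R$ and $X_0\in\HH$ there is a unique solution $X(t;a,X_0)$ on $[a,\infty)$ with value $X_0$ at time $a$. It is a measurable function of $X_0$ and of the increments of $L$ on $[a,t]$. The distance in $\HH$ between two solutions does not increase. If $X_0\in\HH^s$, then $X-Z_a\in C([a,\infty);\HH^s)$.
\end{proposition}
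\begin{proof}
Let $X=(u,z)$ and $X+Y$ be solutions, with $Y=(w,\zeta)$. Then \eqref{id1} and \eqref{mono} give
\begin{equation}\label{diff}
\frac d{dt}\|Y\|^2+c\int(|u|+|w|)|w|^2\le0.
\end{equation}
This proves uniqueness and the statement about distances.

Let $X_0\in\HH^s$, and consider the equation
\begin{equation}\label{mild}
X(t)=S(t-a)X_0+Z_a(t)-\int_a^tS(t-t')\gamma B(u(t'))\,dt'.
\end{equation}
Suppose that the sum of the first two terms is bounded by $R$ in $\HH^s$. On a time interval of length $c(R+1)^{-2}$, the right side preserves the ball of radius $R+1$ in $L^\infty_t\HH^s$, by \eqref{c1}. It is a contraction there for the norm of $L^\infty_t\HH$, in which the ball is complete. So there is a local solution, and $\tX=X-Z_a$ is continuous in $\HH^s$.

By \eqref{id1} and Young's inequality,
\begin{equation}\label{en0}
\frac d{dt}\|\tX\|^2+c\|V\|_0^2\le C\|Z_a\|_{s_1}^3,\qquad\|V\|_0^2=\|u\|_{L^3}^3.
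\end{equation}
Next, $\tX(t+\delta)=S(\delta)\big[\tX(t)-\int_t^{t+\delta}S(t-t')\gamma B\,dt'\big]$. By Proposition \ref{energy}, $\Phi(\tX)$ is thus locally Lipschitz in time and, almost everywhere,
\begin{equation}\label{ens}
\frac d{dt}\Phi(\tX)+2c\|V\|_s^2\le C\|\tX\|_\sigma^2+C(\|\tX\|_\sigma+\|Z_a\|_{s_1})\|B\|_\sigma.
\end{equation}
With \eqref{c2} this implies $\frac d{dt}\Phi(\tX)\le C(1+\|V\|_0^{2/3})(\Phi(\tX)+\|Z_a\|_{s_1}^2)$. By \eqref{en0} and Gronwall's inequality, the solution is global.

A general $X_0\in\HH$ is a limit of data in $\HH^s$. By \eqref{diff}, the corresponding solutions converge uniformly in $\HH$, and their velocities converge in $L^3$. The limit is a solution. Measurability is clear from the construction.
\end{proof}

By uniqueness, the solutions have the flow property and the Markov property. We write $X(t;X_0)=X(t;0,X_0)$, and $X^a(t)=X(t;a,0)$ for the solution started from rest at time $a$.

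\subsection{Estimates on Long Time Intervals}
\begin{proposition}\label{long}
There is $p_*\ge1$ such that, for all integers $a<b$, the solution $X^a=(u,z)$ satisfies
\begin{equation}\label{longest}
\|X^a(b)\|^2\le C\sum_{k=a}^{b-1}\xi_k^3,\qquad\sup_{[a,b]}\|X^a\|_s^2+\int_a^b\|V(u)\|_s^2\,dt\le C\sum_{k=a}^{b-1}\xi_k^{p_*}.
\end{equation}
\end{proposition}
\begin{proof}
On $[k,k+1]$ write $X=X^a$ and $\tX=X-Z_k$. Put
\[
E_k=\|X(k)\|^2,\qquad d_k=\int_k^{k+1}\|V\|_0^2\,dt,\qquad D_k=\int_k^{k+1}\|V\|_s^2\,dt.
\]

\textbf{Step I: The $L^2$ energy.}
From \eqref{en0} and $\xi_k\ge1$,
\[
d_k\le C(E_k+\xi_k^3),\qquad E_{k+1}+cd_k\le E_k+C\xi_k^3+C\xi_kE_k^{1/2}.
\]
Lemma \ref{patch}, with $m=1$, $Y=\tX$ and $G=\gamma B$, gives $E_k\le C(d_k^{4/3}+\xi_k^2)$. By Young's inequality we conclude that
\begin{equation}\label{rec}
E_{k+1}+cE_k^{3/4}\le E_k+C\xi_k^3,
\end{equation}
which proves the first estimate. If $E_k\ge C_1\xi_k^4$ with $C_1$ large, then \eqref{rec} gives $E_{k+1}\le E_k-1$. Otherwise $E_k+E_{k+1}\le C\xi_k^4$. In both cases, for any $p\ge1$,
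\[
E_{k+1}^{p+1}+E_k^p\le E_k^{p+1}+C_p\xi_k^{4p+4}.
\]
Since $E_a=0$, summation yields
\begin{equation}\label{dp}
\sum_{k=a}^{b-1}d_k^p\le C_p\sum_{k=a}^{b-1}\xi_k^{4p+4}.
\end{equation}

\textbf{Step II: The $H^s$ energy.}
Put $M_k=\sup_{[k,k+1]}\|\tX\|_\sigma$ and $m_k=\int_k^{k+1}\|B\|_\sigma\,dt$. By \eqref{mild}, the velocity of $S(t-k)X(k)$ differs from $u$ by at most $C(m_k+\xi_k)$ in $H^\sigma$. So \eqref{obs}, \eqref{c2} and interpolation give
\[
M_k^2\le C(D_k^{2/3}+m_k^2+\xi_k^2),\qquad m_k^2\le Cd_k^{1/3}\int_k^{k+1}\|V\|_1^2\,dt\le Cd_k^{4/3-1/s}D_k^{1/s}.
\]
Both powers of $D_k$ are less than one. Integrate \eqref{ens}, and note that $\Phi(X)\le\Phi(\tX)+CM_k\xi_k+C\xi_k^2$ by \eqref{ph1}. With $p=(4s-3)/(3s-3)$ we get, for $k\le t\le k+1$,
\begin{align*}
\Phi(X(t))+2c\int_k^t\|V\|_s^2&\le\Phi(X(k))+C(M_k^2+m_k^2+\xi_k^2)\\
&\le\Phi(X(k))+cD_k+C(d_k^p+\xi_k^2).
\end{align*}
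Take $t=k+1$, sum over $k$ and use \eqref{dp}. This bounds $\sum D_k$ and $\Phi$ at integer times, with $p_*=4p+4$. The same inequality then bounds $\Phi$ at all times.
\end{proof}

\section{Exponential Mixing}\label{mixing}
Until Subsection \ref{fail} we assume H.1--H.3.

\subsection{Preliminaries}
The bound on $V(u)$ in \eqref{longest} does not control $u$ in $H^s$ near its zeros. The noise removes this defect, because the flow cannot be slack at a given point for almost all realizations. We shall use that the embedding $\Ht2\subset\Ht s$ is compact, so that
\begin{equation}\label{unif}
\sup\{\|S(t)v-v\|_s:\ v\in\Ht2,\ \|v\|_2\le1\}\to0\quad\text{as }t\to0.
\end{equation}

\begin{lemma}\label{recur}
For every $K>0$ there are $\tau>0$, with $1/\tau\in\mathbb N$, and $R>0$ with the following property. If $t_0\in\R$, $X_0\in\HH^s$ is deterministic, and the solution $X(\cdot;t_0,X_0)$ satisfies $\E\int_{t_0}^{t_0+\tau}\|V(u)\|_s^2\,dt\le K\tau$, then $\|X_0\|_s\le R$.
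\end{lemma}
\begin{proof}
We may take $t_0=0$. By \eqref{mild}, $u=\bar u+y^f+y-g$, where the four terms are the velocities of $S(t)X_0$, $Z_0^f$, $Z_0^L$ and of the friction integral. The first two are deterministic.

\textbf{Step I: A pointwise lower bound.}
By \eqref{c1} and H\"older's inequality,
\begin{equation}\label{gsmall}
\E\|g(t)\|_s^{3/2}\le CK\tau^{3/2},\qquad t\le\tau.
\end{equation}
The function $\E|L(1,x)|^2$ is continuous and positive on $\overline\OO$. By It\^o's isometry and \eqref{unif}, we have $\E|y(t,x)|^2\ge ct$ for small $t$, uniformly in $x$. The second and fourth cumulants of the components of $y(t,x)$ are $O(t)$, so $\E|y(t,x)|^4\le Ct$. H\"older's inequality in the form
\[
\E|y|^2\le(\E|y|^{3/2})^{4/5}(\E|y|^4)^{1/5}
\]
now gives $\E|y(t,x)|^{3/2}\ge ct$.

As $y$ is centred, any deterministic $v\in\R^2$ satisfies $|v|\le\|v+y\|_{L^{3/2}(\Omega)}$, and therefore $\|v+y\|_{L^{3/2}(\Omega)}\ge\frac12\|y\|_{L^{3/2}(\Omega)}$. Consequently
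\[
\|u(t,x)\|_{L^{3/2}(\Omega)}\ge c\tau^{2/3}-CK^{2/3}\tau,\qquad\tau/2\le t\le\tau.
\]
Fix $\tau$ so small that the right side is positive. Then there is $\eta>0$ such that $\E|V(t,x)|\ge2\eta$ for these $t$ and all $x\in\overline\OO$.

\textbf{Step II: Regularity of the free flow.}
Let $K'>0$, and let $t\in[\tau/2,\tau]$ be such that $\E\|V(t)\|_s^2\le K'$. Fix $x\in\overline\OO$. By the Cauchy--Schwarz inequality, $\PP(|V(t,x)|\ge\eta)\ge c\eta^2/K'$. By \eqref{gsmall} and Markov's inequality, there is thus a realization for which
\[
|V(t,x)|\ge\eta,\qquad\|V(t)\|_s+\|u(t)-\bar u(t)\|_s\le K'',
\]
where $K''$ depends only on $K$ and $K'$. For this realization, H\"older continuity gives $|V(t)|\ge\eta/2$ on a ball about $x$ whose radius depends only on $\eta$ and $K''$. On that ball, $u=|V|^{-1/3}V$ is a fixed smooth function of $V$. By Lemma \ref{comp}, $\bar u(t)$ agrees there with a function whose $H^s$ norm is at most $C(K,K')$.

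The field $\bar u(t)$ does not depend on the realization. So a partition of unity gives $\|\bar u(t)\|_s\le C(K,K')$. The remaining times in $[\tau/2,\tau]$ have measure at most $K\tau/K'$, and for them $\|\bar u(t)\|_s\le C\|X_0\|_s$. By \eqref{obs},
\[
\|X_0\|_s^2\le C(K,K')+C_\tau\frac{K}{K'}\|X_0\|_s^2.
\]
It remains to choose $K'=2C_\tau K$.
\end{proof}

By \eqref{longest}, there is $K_0$ such that $X^a$ satisfies $\E\int_a^b\|V\|_s^2\le K_0(b-a)$ for all integers $a<b$. We fix $\tau$ and $R$ as given by Lemma \ref{recur} for $K=2K_0$.

Let $\mathcal K\subset\Ht2$ be the union of the Cameron--Martin space of $W(1)$ and the support of $\lambda$. If every field in $\mathcal K$ vanished at a point $x$, then $\E|L(1,x)|^2$ would be zero. By H.3 and compactness, there are therefore nonzero $\phi_1,\dots,\phi_m\in\mathcal K$ and $c_0>0$ such that the sets $U_j=\{|\phi_j|>c_0\}$ cover $\overline\OO$. Let $\ell_0$ and $I_j$ be as in Lemma \ref{patch} for this cover.

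\begin{lemma}\label{stir}
There are $K_1,p_0>0$ and $\ell\le\ell_0$, with $\tau/\ell\in\mathbb N$, such that the following holds. If $t_0\in\R$ and $X_0\in\HH^s$ with $\|X_0\|_s\le R$, then with probability at least $p_0$ the velocity of $X(\cdot;t_0,X_0)$ satisfies
\[
|u|\le K_1\ \text{ on }[t_0,t_0+\ell]\times\overline\OO,\qquad|u|\ge2\ \text{ on }(t_0+I_j)\times U_j\ \text{ for all }j.
\]
\end{lemma}
\begin{proof}
Take $t_0=0$ and keep the notation of the last proof. Let $R_1$, depending only on $R$, bound $S(t)X_0+Z_0^f(t)$ in $H^s$ and in $L^\infty$ for $t\le1$. We claim that there is $R_2$ such that, for all small $\ell$, the event
\[
\Omega_\ell=\Big\{\sup_{[0,\ell]}\|Z_0^L\|_s\le R_2,\quad|y|\ge R_1+3\text{ on }I_j\times U_j\text{ for all }j\Big\}
\]
has positive probability. This event does not involve $X_0$ or $f$. On it, the local construction in Proposition \ref{exist} gives $|g|\le C\ell(R_1+R_2+1)^2\le1$ for small $\ell$. So the claim implies the lemma.

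To prove the claim, choose $R_3$ such that, with probability at least $1/2$, $Z_0^L$ is bounded by $R_3$ in $H^s$ and $L^\infty$ on $[0,1]$. Choose successively positive integers $n_j$ such that $\psi_j=n_1\phi_1+\dots+n_j\phi_j$ satisfies $|\psi_j|\ge R_1+R_3+5$ on $U_j$.

We define a path $\Gamma$, independent of $L$, which starts from zero and is constant on each $I_j$. If $\phi_j$ is in the Cameron--Martin space, then $\Gamma$ increases linearly by $n_j\phi_j$ in the gap preceding $I_j$. Otherwise it makes $n_j$ independent jumps in this gap, at uniformly distributed times. Their sizes are distributed according to the normalized restriction of $\lambda$ to a small ball about $\phi_j$. We take these balls so small that $|\Gamma-\psi_j|\le1$ on $I_j\times\overline\OO$. The total variation of $\Gamma$ in $\Ht2$ is bounded independently of $\ell$.

Replacing $L$ by $L+\Gamma$ adds $\int_0^tS(t-t')\,d\Gamma(t')$ to $Z_0^L(t)$. This term is bounded in $H^s$ independently of $\ell$. By \eqref{unif}, for small $\ell$ it differs from $\Gamma(t)$ by at most $1$ in $L^\infty$. Hence, for a suitable $R_2$, the process $L+\Gamma$ satisfies the conditions defining $\Omega_\ell$ with probability at least $1/2$. Its law is absolutely continuous with respect to that of $L$, by the Cameron--Martin theorem for the Wiener part and the Mecke equation \cite{LP} for the jumps. Thus $\PP(\Omega_\ell)>0$.
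\end{proof}

\subsection{Stirred Windows}
\begin{definition}
A \emph{window} is an interval $[i\ell,(i+1)\ell]$, $i\in\mathbb Z$. Let $0\le\theta\le1$. The window is \emph{$\theta$-stirred} for a solution with velocity $u$ if
\[
|u|\le K_1+\theta\ \text{ on }[i\ell,(i+1)\ell]\times\overline\OO,\qquad|u|\ge2-\theta\ \text{ on }(i\ell+I_j)\times U_j\ \text{ for all }j.
\]
For integers $a<b$, let $\NN_\theta(a,b)$ be the number of windows in $[a,b]$ which are $\theta$-stirred for $X^a$, and let $\Xi(a,b)=\sum_{k=a}^{b-1}\xi_k$.
\end{definition}

Both quantities depend only on the increments of $L$ in $[a,b]$, and $\Xi(a,b)\ge b-a$.

\begin{lemma}\label{contr}
There is $c_1>0$ with the following property. If $[a,t]$ contains $k$ windows which are $1$-stirred for $X^a$, then for all $X_0\in\HH$,
\[
\|X(t;a,X_0)-X^a(t)\|\le\|X_0\|\exp(\|X_0\|^{1/2}-c_1k).
\]
\end{lemma}
\begin{proof}
Let $u$ be the velocity of $X^a$. The difference $Y=(w,\zeta)$ solves \eqref{lin} with $G=\gamma(B(u+w)-B(u))$. Consider a $1$-stirred window. Let $e_0,e_1$ be the values of $\|Y\|$ at its ends, and let $D$ be the integral of $(|u|+|w|)|w|^2$ over the window and over $\OO$. By \eqref{mono} and the bounds on $u$,
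\[
\sum_j\|w\|^2_{L^2((i\ell+I_j)\times U_j)}+\iint|G||w|\le CD,\qquad\|G\|_{L^{3/2}}\le C(D^{1/2}+D^{2/3}).
\]
Lemma \ref{patch} gives $e_0^2\le C(D+D^{4/3})$. By \eqref{diff}, it follows that $e_1^2\le e_0^2-c\min(e_0^2,e_0^{3/2})$. Thus $\log\|Y\|$ drops by a fixed amount if $e_0\le1$, and $\|Y\|^{1/2}$ does so if $e_0\ge1$. The non-increasing function $\log\|Y\|+\|Y\|^{1/2}$ therefore drops by at least some $c_1>0$ on each $1$-stirred window.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\mbox{}

\textbf{Step I: The expected number of stirred windows.}
Let $a\in\mathbb Z$ and $n\in\mathbb N$. For the $n/\tau$ times $t\in\tau\mathbb Z\cap[a,a+n)$, put $g_t=\E[\int_t^{t+\tau}\|V\|_s^2\mid\mathcal F_t]$, where $V$ belongs to $X^a$. By Markov's inequality, $\sum_t\PP(g_t>2K_0\tau)\le n/(2\tau)$. On $\{g_t\le2K_0\tau\}$, the Markov property and Lemma \ref{recur} give $\|X^a(t)\|_s\le R$. By Lemma \ref{stir}, the window starting at $t$ is then $0$-stirred with conditional probability at least $p_0$. Hence
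\begin{equation}\label{first}
\E\,\NN_0(a,a+n)\ge p_0n/2.
\end{equation}

\textbf{Step II: Superadditivity.}
Let $a<a'<b$ be integers, let $\theta\geq0$, and suppose that $\theta'=\theta+1/(b-a)\le1$. We claim that, pathwise,
\begin{equation}\label{super}
\NN_{\theta'}(a,b)\ge\NN_\theta(a,a')+\NN_\theta(a',b)-C\,\Xi(a,b)^{3/4}.
\end{equation}
Write $\Xi=\Xi(a,b)$, and $Y=X^a-X^{a'}$ on $[a',b]$. By \eqref{longest},
\[
\|Y(a')\|\le C\Xi^{3/2},\qquad\sup_{[a',b]}\|Y\|_s\le C\Xi^{p_*/2}.
\]
We use Lemma \ref{contr} and the interpolation inequality $\|Y\|_{L^\infty}\le C\|Y\|^{1-1/s}\|Y\|_s^{1/s}$. At all times in $[a',b]$ after the first $k$ windows which are $\theta$-stirred for $X^{a'}$, they give
\[
\|Y\|_{L^\infty}\le C\Xi^C\exp\big((1-1/s)(C\Xi^{3/4}-c_1k)\big).
\]
For some $k\le C\Xi^{3/4}$, the right side is at most $1/\Xi\le1/(b-a)$. Every later window in $[a',b]$ which is $\theta$-stirred for $X^{a'}$ is then $\theta'$-stirred for $X^a$. This proves \eqref{super}.

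\textbf{Step III: An exponential estimate.}
We now use the doubling argument familiar from the theory of nearly additive sequences \cite{Ha}. Let $b=a+2^Jn_0$, and apply \eqref{super} to all dyadic blocks of length $2^jn_0$, $1\le j\le J$. The total increase of $\theta$ is $\sum_j(2^jn_0)^{-1}\le1$. On a block of length $2^jn_0$ we have $\Xi^{3/4}\le(2^jn_0)^{-1/4}\Xi$, and $\Xi$ is additive. So the errors sum to at most $C_*n_0^{-1/4}\Xi(a,b)$, with $C_*$ independent of $n_0$ and $J$. Writing $a_i=a+in_0$, we get
\[
\NN_1(a,b)\ge\sum_{i=0}^{2^J-1}\eta_i,\qquad\eta_i=\NN_0(a_i,a_{i+1})-C_*n_0^{-1/4}\,\Xi(a_i,a_{i+1}).
\]
The $\eta_i$ are independent. By \eqref{first}, $\E\eta_i\ge p_0n_0/2-C_*n_0^{3/4}\E\xi_0$, and we fix $n_0$ so that this is at least $1$. Since $|\eta_i|\le C\,\Xi(a_i,a_{i+1})$, it follows from \eqref{expmom} that, for a small $\kappa\in(0,2c_1]$ independent of $i$ and $a$,
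\[
\E e^{-\kappa\eta_i}\le1-\kappa+\kappa^2\E\big[\eta_i^2e^{\kappa|\eta_i|}\big]\le e^{-\kappa/2}.
\]
Therefore $\E e^{-\kappa\NN_1(a,b)}\le\exp(-\kappa2^{J-1})$.

Given $t\ge a+n_0$, take the largest $J$ with $b\le t$. Use Lemma \ref{contr}, the fact that distances do not increase, and the bound $\min(1,x^2)\le x^{\kappa/c_1}$. With $\nu=\kappa/(4n_0)$ we obtain
\begin{equation}\label{key}
\E\sup_{\|X_0\|\le\rho}\|X(t;a,X_0)-X^a(t)\|^2\le C\rho^2e^{C\sqrt\rho}\,e^{-\nu(t-a)}.
\end{equation}
After enlarging $C$, this holds for all $a\in\mathbb Z$ and $t\ge a$.

\textbf{Step IV: Construction of the random tide.}
The state $X^{a-1}(a)$ is independent of the later increments of $L$, and its norm is at most $C\xi_{a-1}^{3/2}$. By \eqref{expmom}, $\E[\xi_0^3\exp(C\xi_0^{3/4})]<\infty$. So \eqref{key} gives
\begin{equation}\label{cauchy}
\E\|X^{a-1}(t)-X^a(t)\|^2\le Ce^{-\nu(t-a)},\qquad t\ge a.
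\end{equation}
Since distances do not increase, $X^a$ converges almost surely as $a\to-\infty$, uniformly on every half-line $[t,\infty)$. The limit $X^*$ is adapted. It is a solution by continuous dependence on the data, and
\begin{equation}\label{tail}
\E\|X^*(t)-X^a(t)\|^2\le Ce^{-\nu(t-a)}.
\end{equation}
Together with \eqref{key} for $a=0$, this proves \eqref{rate}.

By \eqref{longest}, $\E\|X^a(t)\|_s^2\le C(1+t-a)$. Interpolating with \eqref{cauchy}, we see that for $1<r<s$ the differences $X^{a-1}(t)-X^a(t)$ decay exponentially in $L^2(\Omega;H^r)$. Summing over $a\le\lfloor t\rfloor$ gives $\sup_t\E\|X^*(t)\|_r^2<\infty$.

\textbf{Step V: The remaining assertions.}
Assertion (i) follows from \eqref{rate} at integer $t$ and $\rho$, the Borel--Cantelli lemma and the monotonicity of distances.

Let $X$ be a solution on $\R$ with bounded second moments. By \eqref{key},
\[
\PP(\|X(t)-X^a(t)\|>\delta)\le C\rho^{-2}+C_\rho\delta^{-2}e^{-\nu(t-a)}.
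\]
Letting $a\to-\infty$ and then $\rho\to\infty$ proves (ii).

For (iii), let $T\in\R$ and $\delta_T=\sup_t\|f(t+T)-f(t)\|_0$. By (ii) and the stationarity of the increments of $L$, the random tide for the force $f(\cdot+T)$ has law $\mu_{t+T}$ at time $t$. Consider the solutions started from rest at time $\lfloor t\rfloor-n$, with forces $f$ and $f(\cdot+T)$ and the same noise. By \eqref{id1} and \eqref{mono}, they differ at time $t$ by at most $C(n+1)\delta_T$. Hence \eqref{tail} gives
\[
\sup_t\mathcal W_2(\mu_{t+T},\mu_t)\le C\inf_{n\in\mathbb N}\big((n+1)\delta_T+e^{-\nu n/2}\big).
\]
This proves the statements on periodicity and almost periodicity. If $f$ is independent of time, then so is $\mu_t$, and this law is invariant because $X^*$ is adapted. Its uniqueness and the Wasserstein bound follow from \eqref{rate}. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{fail}
Let $u^0$ be the velocity of $X^0$. In case (a) it is zero, and we place the origin inside $\OO$. In case (b) the system is invariant under $(u,z)(x)\mapsto(-u(-x),z(-x))$, so $u^0$ is odd by uniqueness. In both cases $u^0(t,0)=0$, and hence
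\[
|u^0(t,x)|\le C|x|^\epsilon\|X^0(t)\|_s.
\]

We put a small geostrophic eddy at the origin. Fix a nonzero smooth function $\psi$ with mean zero and support in the unit ball. For small $r>0$ set
\[
\psi_r(x)=r^2\psi(x/r),\qquad X_0=(w_0,\zeta_0)=\Big(\frac{(\nabla\psi_r)^\perp}h,\ \frac{\beta(0)}{h(0)}\psi_r\Big).
\]
Then $\|X_0\|\asymp r^2$ and $|w_0|\le Cr$. Moreover $AX_0=\big((\frac\beta h-\frac{\beta(0)}{h(0)})\nabla\psi_r,\,0\big)$ has norm at most $Cr^3$.

The function $Y=X(\cdot;X_0)-X^0-X_0=(w,\zeta)$ vanishes at time zero and solves
\[
\partial_tY=AY-\gamma\big[B(u^0+w_0+w)-B(u^0+w_0)\big]+AX_0-\gamma\big[B(u^0+w_0)-B(u^0)\big].
\]
By \eqref{id1} and \eqref{mono},
\[
\|Y(t)\|\le Cr^2\int_0^t\big(r+r^\epsilon\|X^0(t')\|_s\big)\,dt'.
\]
Let $t\ge1$. Proposition \ref{long} does not use H.3, and it shows that $\sup_{[0,t]}\|X^0\|_s\le C\sqrt t$ with probability at least $1/2$. On this event $\|Y(t)\|\le Cr^{2+\epsilon}t^{3/2}$. Choose $r^\epsilon=ct^{-3/2}$ with $c$ small. Then $\|X_0\|\le1$, and $\|Y(t)\|\le\frac12\|X_0\|$ on the same event. Therefore
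\[
\E\|X(t;X_0)-X^0(t)\|^2\ge\tfrac18\|X_0\|^2\ge ct^{-6/\epsilon},
\]
which proves the theorem. \qed

\appendix
\section{Proof of Lemma \ref{SV}}
The symbol $|\xi|^{2s}$ is a constant multiple of the average of $|\xi\cdot e|^{2s}$ over unit vectors $e$. By Fubini's theorem, it is therefore enough to prove the inequality for $u\in H^s(\R;\R^2)$. Let $1<s\le5/4$. All constants in this Appendix are independent of $s$. Write $V=V(u)$ and $B=B(u)$. These belong to $H^s$ by the proof of Lemma \ref{comp}.

For $x\in\R$ and $r>0$, put $\delta g=g(x+r)-g(x)$ and
\[
\mathcal C(g_1,g_2)=\int_x^{x+r}g_1'\cdot g_2'\,dy-\frac{\delta g_1\cdot\delta g_2}r.
\]
Thus $\mathcal C(g,g)=\min_v\int_x^{x+r}|g'-v|^2\,dy$. By Plancherel's theorem,
\begin{equation}\label{a1}
\int_0^\infty\!\!\int_\R\mathcal C(g_1,g_2)\,dx\,\frac{dr}{r^{2s}}=k_s\langle g_1,g_2\rangle_s,\qquad k_s=\int_0^\infty\Big(r-\frac{4\sin^2(r/2)}r\Big)\frac{dr}{r^{2s}}.
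\end{equation}
Note that $k_s\to\infty$ as $s\downarrow1$.

For $0\le\theta\le1$ put $\Delta_\theta=V(x+\theta r)-V(x)-\theta\,\delta V$. The symbol of this difference is bounded by $C\min(1,r^2\xi^2)$, so
\begin{equation}\label{a2}
\int_0^\infty\!\!\int_\R|\Delta_\theta|^2\,dx\,\frac{dr}{r^{1+2s}}\le C[V]_s^2.
\end{equation}
Finally, let $F(p,p')=|p-p'|^2/(|p|+|p'|)$, with $F(0,0)=0$. This is a Lipschitz function on $\R^2\times\R^2$. We abbreviate $F=F(V(x),V(x+r))$.

\textbf{Step I: An estimate on one interval.}
Put $\varrho=|V|$ and $e=V/|V|$, with $e=0$ where $V=0$. A direct computation gives $u'\cdot B'=|V'|^2-\frac19|\varrho'|^2$ almost everywhere. Hence
\[
\mathcal C(u,B)=\mathcal C(V,V)-\tfrac19\mathcal C(\varrho,\varrho)-\frac\Theta r,\qquad\Theta=\delta u\cdot\delta B-|\delta V|^2+\tfrac19(\delta\varrho)^2.
\]
Write the two endpoint values of $V$ as $a^3e_1$ and $b^3e_2$, with $a\ge b\ge0$ and unit vectors $e_1,e_2$. Expanding, we find
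\[
\Theta=(a-b)^2\Big[\tfrac12a^2b^2|e_1-e_2|^2+\tfrac19(a-b)^2(a^2+4ab+b^2)\Big].
\]
Since $a^2(a-b)\le|\delta V|$ and $a^3|e_1-e_2|\le2|\delta V|$, it follows that $\Theta\le CF^2$.

Next, $\varrho'=e\cdot V'$ almost everywhere. Comparing $\varrho'$ with the constant $e(x)\cdot\delta V/r$ gives
\[
\mathcal C(\varrho,\varrho)\le2\,\mathcal C(V,V)+\frac2r\int_0^1|e(x+\theta r)-e(x)|^2|\delta V|^2\,d\theta.
\]
We claim that $|e(x+\theta r)-e(x)||\delta V|\le6F+2|\Delta_\theta|$. If $|V(x)|\le|\delta V|$, this holds because $|\delta V|\le3F$. Otherwise it follows from $|e(x+\theta r)-e(x)|\le2(|\delta V|+|\Delta_\theta|)/|V(x)|$ and $|\delta V|^2/|V(x)|\le3F$. Altogether,
\begin{equation}\label{a3}
\mathcal C(u,B)\ge\frac79\,\mathcal C(V,V)-\frac Cr\Big(F^2+\int_0^1|\Delta_\theta|^2\,d\theta\Big).
\end{equation}

\textbf{Step II: A nonlinear Hardy inequality.}
We show that
\begin{equation}\label{a4}
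\int_0^\infty n(r)\,\frac{dr}{r^{1+2s}}\le C[V]_s^2,\qquad n(r)=\int_\R F^2\,dx.
\end{equation}
This estimate is in the spirit of the theorem of Bourdaud and Meyer \cite{BM} that $v\mapsto|v|$ is bounded on $H^s$ for $s<3/2$.

Let $m\in\mathbb N$ and $p_k=p+\frac km(p'-p)$. Then, with an absolute constant $C_0$,
\begin{equation}\label{a5}
\sum_{k=1}^mF(p_{k-1},p_k)^2\le C_0m^{-2}F(p,p')^2.
\end{equation}
To see this, normalize $|p'-p|=1$. If $|p|\ge2$, then $F(p_{k-1},p_k)\le3m^{-2}F(p,p')$ for each $k$. If $|p|<2$, then $F(p,p')\ge1/5$. In this case, with $k_0=-m\,p\cdot(p'-p)$, we have $|p_{k-1}|+|p_k|\ge m^{-1}\max(1,|k-k_0|)$, and so $F(p_{k-1},p_k)\le m^{-1}/\max(1,|k-k_0|)$. In both cases \eqref{a5} follows.

Take $p=V(x)$ and $p'=V(x+r)$, so that $V(x+kr/m)=p_k+\Delta_{k/m}$. Use \eqref{a5} and the Lipschitz property of $F$, and integrate in $x$. This gives
\[
m\,n(r/m)\le2C_0m^{-2}n(r)+C\sum_{k=0}^m\int_\R|\Delta_{k/m}|^2\,dx.
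\]
For $\eta>0$ let $I_\eta=\int_\eta^\infty n(r)r^{-1-2s}dr$. This is finite because $F\le|\delta V|$. By \eqref{a2},
\[
I_\eta=m^{2s}\int_{m\eta}^\infty n(r/m)\,\frac{dr}{r^{1+2s}}\le2C_0m^{2s-3}I_\eta+C_m[V]_s^2.
\]
Since $2s-3\le-1/2$, we can fix $m$, independently of $s$, such that $2C_0m^{2s-3}\le1/2$. Letting $\eta\to0$ proves \eqref{a4}.

\textbf{Step III: Conclusion.}
Integrate \eqref{a3} against $r^{-2s}dx\,dr$, and use \eqref{a1}, \eqref{a2} and \eqref{a4}. We obtain
\[
\langle u,B\rangle_s\ge\Big(\frac79-\frac C{k_s}\Big)[V]_s^2.
\]
The coefficient is at least $1/2$ when $s$ is close to $1$. \qed

\end{document}
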